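\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\Res}{Res}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\large\bf A short proof of the all-order expansion\\ of the Toeplitz determinant of an arc}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\bf Abstract}: We consider the $n\times n$ Toeplitz determinant whose symbol is the indicator function of a single proper arc of the unit circle. Marchal proved that its logarithm has a complete large $n$ expansion, in which the corrections to Widom's formula are the Eynard--Orantin free energies of an explicit curve. We give a short and self-contained proof of this theorem, including all constants. A finite-rank estimate and the loop equations give the expansion of the correlators. The Toda equation and the dilaton equation then identify the free energies directly. The proof needs no large deviation estimates, no Riemann--Hilbert analysis and no prior knowledge of the free energies of a reference curve.

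\section{Introduction: Setting of the problem and exact identities}

\subsection{General setting}

For an integrable function $f$ on the unit circle with Fourier coefficients $f_k$, let
\begin{equation}\label{Heine}
D_n(f)=\det(f_{j-l})_{1\le j,l\le n}
=\frac{1}{(2\pi)^n n!}\int_{[-\pi,\pi]^n}\prod_{j<l}|u_j-u_l|^2\prod_{j=1}^n f(u_j)\,d\varphi_j,
\qquad u_j=e^{i\varphi_j}.
\end{equation}
We study the case where $f$ is the indicator function of an arc $\{e^{i\varphi}:\alpha\le\varphi\le\beta\}$ with $0<\beta-\alpha<2\pi$. The integral depends only on the half-length $\theta=(\beta-\alpha)/2$, so we center the arc at $1$ and denote the determinant by $Z_n(\theta)$. Throughout,
\[
a=\tan\frac\theta2,\qquad b=\sqrt{1+a^2}.
\]
Our aim is a simple proof of the main theorem of Marchal \cite[Theorem 2.3]{Mar}, which is Theorem \ref{Main} below. It consists of two statements, valid for $0<\theta<\pi$:
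\begin{itemize}
\item To all orders in $1/n$,
\[
\ln Z_n(\theta)\sim n^2\ln\sin\frac\theta2-\frac14\ln\Big(n\cos\frac\theta2\Big)+3\zeta'(-1)+\frac{\ln 2}{12}-\sum_{g\ge2}F^{(g)}(a)\,n^{2-2g},
\]
where the $F^{(g)}$ are the free energies that the topological recursion \cite{EO} assigns to the curve
\begin{equation}\label{Curve}
Y^2=\frac{1+a^2}{(1+X^2)^2(X^2-a^2)}.
\end{equation}
\item The first of them are $F^{(2)}=(1-2a^2)/64$ and $F^{(3)}=-(1+2a^2+10a^4)/256$.
\end{itemize}

The strategy is to work with the second difference
\[
\Delta\phi(n)=\phi(n+1)-2\phi(n)+\phi(n-1).
\]
By the Toda equation, $\Delta\ln Z_n$ is the logarithm of a two-point correlator, and this remains true when the symbol is perturbed. We first expand the correlators. We then apply to the perturbed Toda equation the residue operation that defines $F^{(g)}$. By the dilaton equation this operation acts as $\partial/\partial n$, and the expansion of $\Delta\ln Z_n$ in terms of the $F^{(g)}$ follows at once. Summing twice in $n$ finishes the proof, the constant term being read off from an arc of vanishing length.

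Apart from elementary complex analysis and linear algebra, we use four classical facts. The first is Andr\'eief's identity
\[
\frac1{n!}\int\det\big(\phi_j(t_l)\big)\det\big(\chi_j(t_l)\big)\prod_{l=1}^n d\nu(t_l)=\det\Big(\int\phi_j\chi_l\,d\nu\Big),
\]
which gives the second equality in \eqref{Heine}. The others are the Desnanot--Jacobi identity, the value of the Hilbert determinant and the asymptotics of the Barnes function up to $o(1)$. They are stated where they are used.

\subsection{Reformulations of the determinant}

Put $\tan(\varphi/2)=at$ and $q(t)=1+a^2t^2$. Then
\begin{equation}\label{Cayley}
u=\frac{1+iat}{1-iat},\qquad d\varphi=\frac{2a\,dt}{q(t)},\qquad |u_j-u_l|^2=\frac{4a^2(t_j-t_l)^2}{q(t_j)q(t_l)}.
\end{equation}
Since $\sin(\theta/2)=a/b$, the function $h_n(a)=\ln Z_n(\theta)-n^2\ln\sin(\theta/2)$ satisfies
\begin{equation}\label{Line}
e^{h_n(a)}=\frac{(2b)^{n^2}}{(2\pi)^n n!}\int_{[-1,1]^n}\prod_{j<l}(t_j-t_l)^2\prod_{j=1}^n\frac{dt_j}{q(t_j)^n}.
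\end{equation}
In particular $h_n$ extends to a smooth even function of $a\in\mathbb R$.

We write $\langle\cdot\rangle$ for the average with respect to the normalized integrand of \eqref{Line}. \emph{Tilting by} a function $\psi$ on $[-1,1]$ means multiplying this integrand by $\prod_je^{\psi(t_j)}$. It amounts to multiplying the symbol by $e^{\psi(t)}$.

\begin{lemma}[Two exact identities]\label{Exact}
Let $n\ge2$ and $S=\sum_ju_j$.
\begin{enumerate}
\item Let $f$ be the indicator function of the arc multiplied by $e^{\psi(t)}$, with $\psi$ real and continuous. Then, for the tilted average,
\begin{equation}\label{Toda}
\exp\big(\Delta\ln D_n(f)\big)=\langle|S|^2\rangle-|\langle S\rangle|^2 .
\end{equation}
\item The function $E_n=\exp(\Delta h_n)$ satisfies
\begin{equation}\label{ODE}
\partial_a\big((1+a^2)\,\partial_ah_n\big)=n^2(E_n-1).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
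Let $\tau_n=D_n(fe^{su+s'\bar u})=\det(\partial_s^j\partial_{s'}^l\tau_1)_{0\le j,l<n}$. In the matrix of size $n+1$, delete one of the last two rows and one of the last two columns. The four minors so obtained are $\tau_n$, $\partial_s\tau_n$, $\partial_{s'}\tau_n$ and $\partial_s\partial_{s'}\tau_n$. The Desnanot--Jacobi identity \cite{Kra} says that their $2\times2$ determinant is the full determinant times the minor with both rows and both columns deleted. Thus $\tau_n^2\,\partial_s\partial_{s'}\ln\tau_n=\tau_{n+1}\tau_{n-1}$. At $s=s'=0$ this is \eqref{Toda}.

For $|w|<1$ let $\mu(u)=(u-w)/(1-\bar wu)$. On the unit circle $|\mu'|$ is the Poisson kernel $P_w(u)=(1-|w|^2)/|1-\bar wu|^2$, and $|\mu(u)-\mu(u')|^2=P_w(u)P_w(u')|u-u'|^2$. Changing variables by $\mu$ in \eqref{Heine} gives
\[
Z_n(\theta_w)=Z_n(\theta)\Big\langle\prod_jP_w(u_j)^n\Big\rangle,\qquad \theta_w=\frac12\int_{-\theta}^{\theta}P_w(e^{i\varphi})\,d\varphi .
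\]
The function $\theta_w$ is harmonic in $w$, and $\partial_w\theta_w=\sin\theta$ at $w=0$. Taking logarithms and applying $\partial_w\partial_{\bar w}$ at $w=0$, we obtain
\[
\sin^2\theta\;\partial_\theta^2\ln Z_n=n^2\big(\langle|S|^2\rangle-|\langle S\rangle|^2-1\big)=n^2\Big(E_n\sin^2\frac\theta2-1\Big).
\]
As $\partial_\theta^2\ln\sin(\theta/2)=-1/(4\sin^2(\theta/2))$, this reads $4\cos^2(\theta/2)\,\partial_\theta^2h_n=n^2(E_n-1)$. Since $2\partial_\theta=(1+a^2)\partial_a$, it is \eqref{ODE}.
\end{proof}

\section{Study of the large $n$ expansion}

\subsection{Known results}

The expansion up to $o(1)$ is due to Widom \cite{Wid}. Deift, Its, Krasovsky and Zhou \cite{DIKZ} proved it again by Riemann--Hilbert analysis, with an error term that also controls arcs close to the full circle. The only earlier proof that we know of the identification of all coefficients is Marchal's \cite{Mar}. It takes the existence of the expansion, and its dependence on $a$, from the general theory of Borot, Guionnet and Kozlowski \cite{BG,BG2,BGK}. This leaves one unknown constant at each order. The constants are found by comparing a Selberg integral with the free energies of the Legendre curve, which Iwaki, Koike and Takei \cite{IKT} computed by means of quantum curves and Voros coefficients. None of these results is used here.

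\begin{remark}
Several ingredients of our proof come from earlier work.
\begin{enumerate}
\item Identity \eqref{Toda} is the classical Toda equation for Toeplitz determinants (see \cite{AvM}). Identity \eqref{ODE} is a form of a differential identity of Deift, Its and Zhou \cite{DIZ}; compare \cite[eq.~(21)]{DIKZ}. Obtaining Widom's constant by integrating it from a vanishing arc is the method of \cite{DIKZ}, where the map \eqref{Cayley} also appears.
\item The derivation of the curve in Lemma \ref{OnePoint} is a finite $n$ version of that in \cite{Mar}. Iterating loop equations from a priori bounds is the method of \cite{APS,BG}, and solving them by residues is that of \cite{Eyn,Che,EO}. Identities of this type are applied to arcs in circular $\beta$-ensembles in the recent preprints \cite{Beta1,Beta2}.
\item Lemma \ref{Rank} is a variant of an observation of Breuer and Duits \cite{BD}: the higher cumulants of a polynomial linear statistic depend only on a block of bounded size of the Jacobi matrix.
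\item Recovering a free energy from its second difference goes back at least to \cite{BIZ}, and it is also the last step in \cite{IKT}. The dilaton equation is from \cite{EO}; see \cite{DN} for curves with hard edges.
\end{enumerate}
The step that we have not found in the literature is the proof of Proposition \ref{Key}. It removes the need to determine a constant at each order.
\end{remark}

\subsection{Spectral curve and free energies}

Let $x(z)=\frac12(z+1/z)$. It maps $\mathbb E=\{|z|>1\}\cup\{\infty\}$ onto the complement of $[-1,1]$ in the Riemann sphere. With $\sqrt{x^2-1}=\frac12(z-1/z)$, set
\[
y=\frac{b}{q(x)\sqrt{x^2-1}},\qquad \eta=y\,dx=\frac{b\,dz}{z\,q(x(z))},\qquad
\kappa(z_0,z)=\frac{dz_0}{z_0-z}-\frac{dz_0}{z_0-1/z},
\]
\[
B(z_1,z_2)=\frac{dz_1\,dz_2}{(z_1-z_2)^2},\qquad B_0(z_1,z_2)=-B(1/z_1,z_2)=\frac{dz_1\,dz_2}{(z_1z_2-1)^2}.
\]
Substituting $1/z$ in a form always means taking the pull-back. We call an expression \emph{odd} in $z$ if this changes its sign. The forms $\eta$, $\kappa$ and $B+B_0$ are odd in each of their variables. Writing $x_i=x(z_i)$, we also have $B-B_0=dx_1\,dx_2/(x_1-x_2)^2$. The zeros $x=\pm i/a$ of $q$ correspond in $\mathbb E$ to $z=\pm i\rho$, where $\rho=\rho(a)=(1+b)/a>1$ decreases with $a$.

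Two consequences of the residue theorem will be used. If $\omega$ is a holomorphic one-form on $\mathbb E$ and $|z_0|>r>1$, then
\begin{equation}\label{Cauchy}
\frac1{2\pi i}\oint_{|z|=r}\kappa(z_0,z)\,\omega(z)=\omega(z_0).
\end{equation}
If a one-form $\xi$ is invariant under $z\mapsto1/z$ and holomorphic on $1/r\le|z|\le r$ except for poles at $\pm1$, then the two boundary circles contribute equally, so
\begin{equation}\label{Half}
\frac1{2\pi i}\oint_{|z|=r}\xi=\frac12\sum_\pm\Res_{z=\pm1}\xi .
\end{equation}

The curve \eqref{Curve} is parametrized by $X=ax$ and $Y=-y/a$, so that $Y\,dX=-\eta$. Its recursion kernel $\frac12\int_z^{1/z}B(\cdot,z_0)\big/\big((Y(z)-Y(1/z))\,dX\big)$ equals $\kappa/(4\eta)$. The definitions of \cite{EO}, in the conventions of \cite[Appendix B]{Mar}, therefore read as follows.

\begin{definition}[Topological recursion]\label{TR}
Set $\omega_{0,2}=B$. For $I=\{1,\dots,k\}$ and $2g-2+k\ge0$, set
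\begin{align}
\omega_{g,k+1}(z_0,z_I)&=\sum_\pm\Res_{z=\pm1}\frac{\kappa(z_0,z)}{4\eta(z)}\,R_{g,k}(z,z_I),\label{Rec}\\
R_{g,k}(z,z_I)&=\omega_{g-1,k+2}(z,1/z,z_I)+\sum_{\substack{g_1+g_2=g\\ J\sqcup J'=I}}\omega_{g_1,1+|J|}(z,z_J)\,\omega_{g_2,1+|J'|}(1/z,z_{J'}),\notag
\end{align}
where terms containing $\omega_{0,1}$ or a negative genus are omitted. With $\Phi$ a primitive of $\eta$ near $\pm1$, set
\[
L\omega=\sum_\pm\Res_{z=\pm1}\Phi(z)\,\omega(z),\qquad F^{(g)}=\frac{L\omega_{g,1}}{2g-2}\quad(g\ge2).
\]
\end{definition}

The opposite choice of sign for $Y$ multiplies $\omega_{g,k}$ by $(-1)^k$ and $L$ by $-1$, so it gives the same $F^{(g)}$. The following standard properties are proved in Appendix \ref{AppTR}.

\begin{lemma}\label{Standard}
\begin{enumerate}
\item For $2g-2+k>0$, the form $\omega_{g,k}$ is odd in its first variable. It is a finite linear combination of products $\prod_i dz_i/(z_i\pm1)^{l_i}$ with all $l_i\ge2$. The coefficients, and hence the $F^{(g)}$, are smooth in $a\in[0,\infty)$.
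\item $\omega_{0,3}=0$ and $L\omega_{1,1}=-\frac14$.
\item (Dilaton equation.) For $k\ge1$ and $2g-2+k\ge0$, we have $L\omega_{g,k+1}=(2-2g-k)\,\omega_{g,k}$, where $L$ acts on the last variable.
\end{enumerate}
\end{lemma}

\subsection{Loop equation and a priori bounds}

For $x_1,\dots,x_k\notin[-1,1]$, the \emph{correlator} $W_k(x_1,\dots,x_k)$ is the joint cumulant, for $\langle\cdot\rangle$, of the $k$ sums $\sum_j(x_i-t_j)^{-1}$. Fix $A>0$. From now on all $O(\cdot)$ estimates are uniform in $a\in(0,A]$, and locally uniform in the $x_i$.

\begin{lemma}\label{Rank}
For each $k\ge2$ we have $W_k=O(1)$.
\end{lemma}

\begin{proof}
Consider the polynomials of degree less than $n$ as a subspace of $L^2([-1,1],q^{-n}dt)$. Let $T(\phi)$ be the compression to this subspace of multiplication by $\phi$. Andr\'eief's identity gives $\langle\prod_j\phi(t_j)\rangle=\det T(\phi)$. Put $\phi_i(t)=(x_i-t)^{-1}$ and $\phi_J=\prod_{i\in J}\phi_i$. Then $W_k$ is the coefficient of $\varepsilon_1\cdots\varepsilon_k$ in
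\[
\tr\ln T\Big(\prod_i(1+\varepsilon_i\phi_i)\Big).
\]
Expanding the logarithm writes $W_k$ as a linear combination of traces $\tr T(\phi_{J_1})\cdots T(\phi_{J_l})$, whose length and coefficients depend only on $k$.

The operator $M=T(t)$ is self-adjoint with spectrum in $[-1,1]$. So $T(\phi_J)$ and $\phi_J(M)$ both have norm at most $\sup_{[-1,1]}|\phi_J|$. Both send $p/\phi_J$ to $p$ for every polynomial $p$ of degree less than $n-|J|$, so their difference has rank at most $|J|$. Replacing every $T(\phi_J)$ by $\phi_J(M)$ thus changes each trace by $O(1)$. After this replacement the generating function becomes $\sum_i\tr\ln(1+\varepsilon_i\phi_i(M))$, which has no mixed terms.
\end{proof}

Now tilt by a rational function $\psi$ with no pole on $[-1,1]$. Complex values are allowed if $\psi$ is small enough that the total mass does not vanish. Put $v=\psi'-nq'/q$. Multiply the tilted density by $(x-t_j)^{-1}$, differentiate in $t_j$, integrate over the cube and sum over $j$. Since
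\[
\sum_j\frac1{(x-t_j)^2}+\sum_{j\ne l}\frac{2}{(x-t_j)(t_j-t_l)}=\Big(\sum_j\frac1{x-t_j}\Big)^2,
\]
we obtain the \emph{loop equation} for the tilted correlators:
\begin{equation}\label{Loop}
\Big(W_1(x)+\frac{v(x)}2\Big)^2+W_2(x,x)=\frac{v(x)^2}{4}+\Big\langle\sum_j\frac{v(x)-v(t_j)}{x-t_j}\Big\rangle+\frac{c_+}{x-1}+\frac{c_-}{x+1}.
\end{equation}
The numbers $c_\pm$ are boundary terms and do not depend on $x$. The right side is rational in $x$. Apart from the poles of $v$, it has at most simple poles at $\pm1$.

\begin{lemma}\label{OnePoint}
For $\psi=0$, let $\widehat W=W_1-nq'/(2q)$. Then $\widehat W-ny$ is holomorphic outside $[-1,1]$, vanishes to order at least three at infinity, and is $O(1/n)$.
\end{lemma}

\begin{proof}
At $x=\pm i/a$ we have $qy=\mp ia=-q'/2$, so the poles cancel. By the symmetry $t\mapsto-t$, the function $\widehat W(x)$ is odd in $x$ and $W_2(x,x)$ is even in $x$. The terms $n/x$ cancel in $\widehat W$, which therefore decays at least as fast as $x^{-3}$. So does $y$.

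By \eqref{Loop}, $\widehat W^2+W_2(x,x)=N(x)/((x^2-1)q^2)$ for an even polynomial $N$. At infinity $x^4W_2(x,x)$ tends to the variance $\sigma^2$ of $\sum_jt_j$. Hence $N=a^4\sigma^2x^2+\text{const}$. The double poles at $\pm i/a$ come from $v^2/4$ alone, which gives $N(\pm i/a)=n^2b^2$. Thus $N=n^2b^2+a^2\sigma^2q$, that is,
\begin{equation}\label{Factor}
(\widehat W-ny)(\widehat W+ny)=\frac{a^2\sigma^2}{(x^2-1)q(x)}-W_2(x,x).
\end{equation}
Lemma \ref{Rank} and Cauchy's formula give $\sigma^2=O(1)$.

Fix $1<r<\rho(A)$. On the ellipse $\{x(z):|z|=r\}$, the right side of \eqref{Factor} is $O(1)$ and $|y|$ is uniformly bounded below. At each point one factor on the left has modulus at least $n|y|$, so the other is $O(1/n)$. For large $n$, continuity forces the small factor to be the same along the whole ellipse. At the real point $x>1$ of the ellipse, $y>0$ and
\[
W_1(x)=\Big\langle\sum_j\frac{x}{x^2-t_j^2}\Big\rangle\ge\frac nx>\frac{nq'(x)}{2q(x)},
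\]
so $\widehat W>0$. The small factor is therefore $\widehat W-ny$. The maximum principle extends the bound to the exterior of the ellipse.
\end{proof}

\subsection{Large $n$ expansion of the correlators}

Subtract the leading terms by setting
\[
U_1=(\widehat W-ny)\,dx,\qquad U_2=W_2\,dx_1dx_2-B_0,\qquad U_k=W_k\,dx_1\cdots dx_k\quad(k\ge3).
\]
These are symmetric holomorphic forms on $\mathbb E^k$. For $k\ge2$, holomorphy at infinity holds because the constant term $n/x_i$ does not contribute to the cumulant.

For a holomorphic form $\omega=w\,dz_1\cdots dz_k$ on $\mathbb E^k$, let $\|\omega\|_r$ be the supremum of $|w\,z_1^2\cdots z_k^2|$ over $|z_1|,\dots,|z_k|\ge r$. It is attained on the torus $|z_i|=r$. We write $\omega=O(n^{-m})$ if $\|\omega\|_r=O(n^{-m})$ for every $r>1$.

\begin{proposition}\label{Corr}
For all $k\ge1$ and $m\ge0$,
\begin{equation}\label{CorrExp}
U_k=\sum_{g:\ 0<2g-2+k<m}n^{2-2g-k}\,\omega_{g,k}+O(n^{-m}).
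\end{equation}
\end{proposition}

\begin{proof}
We first derive a recursion that is exact at finite $n$. Let $k\ge0$, $I=\{1,\dots,k\}$, $1<r<\rho(A)$ and $|z_0|,\dots,|z_k|>r$. Call a quadratic differential $Q(z)$ \emph{negligible} if it is holomorphic on $1/r\le|z|\le r$ and invariant under $z\mapsto1/z$. In that case $\oint_{|z|=r}\kappa Q/\eta=0$, by \eqref{Half}.

In \eqref{Loop} take $\psi(t)=\sum_{i\in I}\varepsilon_i/(x_i-t)$. Differentiate once in each $\varepsilon_i$ at $\varepsilon=0$, and multiply by $dx^2\,dx_1\cdots dx_k$. The right side is then negligible, because $dx^2/(x^2-1)=dz^2/z^2$. On the left side, $\partial_{\varepsilon_i}$ adds the variable $x_i$ to a correlator and turns $v(x)$ into $(x-x_i)^{-2}$. Put $\widetilde U_2=U_2+\frac12(B+B_0)$ and $\widetilde U_l=U_l$ for $l\ne2$. The left side becomes $2n\eta(z)U_{k+1}(z,z_I)+Q_k$, where
\[
Q_k=U_{k+2}(z,z,z_I)+\delta_{k,0}B_0(z,z)+\sum_{J\sqcup J'=I}\widetilde U_{1+|J|}(z,z_J)\,\widetilde U_{1+|J'|}(z,z_{J'}),
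\]
plus the negligible term $n^2\eta^2$ if $k=0$, or $n\eta\,(B+B_0)$ if $k=1$. Multiply by $\kappa/(2\eta)$ and integrate. By \eqref{Cauchy},
\begin{equation}\label{ExactRec}
U_{k+1}(z_0,z_I)=-\frac1n\,\frac1{2\pi i}\oint_{|z|=r}\frac{\kappa(z_0,z)}{2\eta(z)}\,Q_k(z,z_I).
\end{equation}

We now prove \eqref{CorrExp} by induction on $m$, for all $k$ at once. The case $m=0$ follows from Lemmas \ref{Rank} and \ref{OnePoint}. Assume it for some $m$. The forms $\omega_{g,k}$ that occur in \eqref{CorrExp} are then symmetric, being asymptotic coefficients of symmetric forms. By Lemma \ref{Standard} they are odd in every variable. Moreover $B_0(z,z)=-B(z,1/z)$, and for an odd form $\omega$,
\[
(B+B_0)(z,z_i)\,\omega(z)=-B(z,z_i)\,\omega(1/z)-\omega(z)\,B(1/z,z_i).
\]
Substituting \eqref{CorrExp} in $Q_k$ therefore gives, uniformly for $|z|=r$ and $|z_i|=r'>r$,
\[
Q_k=-\sum_{g:\ 0\le2g-2+k<m}n^{2-2g-k}R_{g,k}+(\text{negligible})+O(n^{-m}).
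\]
The negligible term is needed only for $(g,k)=(0,2)$. There the actual coefficient is $\frac12(B+B_0)(z,z_1)\,(B+B_0)(z,z_2)$, and both it and $R_{0,2}$ are negligible.

Insert this in \eqref{ExactRec}, with $|z_0|=r'$. Each form $\kappa R_{g,k}/\eta$ is invariant under $z\mapsto1/z$, so \eqref{Half} turns its integral into the residues \eqref{Rec}. The kernel $\kappa/\eta$ is uniformly bounded, so the error is $O(n^{-m-1})$. As $r'>1$ is arbitrary, this is \eqref{CorrExp} for $m+1$.
\end{proof}

\subsection{Identification of the free energies}

Introduce the formal series
\[
H(n)=-\frac14\ln n-\sum_{g\ge2}F^{(g)}n^{2-2g},\qquad\text{so that}\qquad H'(n)=\sum_{g\ge1}n^{1-2g}L\omega_{g,1}.
\]
The operator $\Delta$ acts on such series term by term, the result being expanded in powers of $1/n$. In particular $\Delta H=\frac1{4n^2}+\cdots$ is a power series in $n^{-2}$.

\begin{proposition}\label{Key}
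Uniformly in $a\in[0,A]$, the sequence $E_n=\exp(\Delta h_n)$ has the asymptotic expansion $\exp(\Delta H)$ to all orders.
\end{proposition}

\begin{proof}
By \eqref{Cayley}, $u=-1+\frac{2}{ia}\big(-\frac ia-t\big)^{-1}$. Hence the Toda equation \eqref{Toda} reads, for the tilted correlator,
\begin{equation}\label{TodaW}
\Delta\ln D_n(f)=\ln\Big(\frac4{a^2}\,W_2\Big(\frac ia,-\frac ia\Big)\Big).
\end{equation}
For a form $\omega(z_1,z_2)$, let $\Lambda\omega$ be the value of $\omega/B_0$ at $(i\rho,-i\rho)$. Note that $|\Lambda\omega|\le\|\omega\|_{\rho(A)}$. At this point $z_1z_2-1=2\rho/a$ and $x'(z_1)=x'(z_2)=b/(a\rho)$, so $B_0=\frac{a^4}{4b^2}dx_1dx_2$. For $\psi=0$, \eqref{TodaW} thus says that $E_n=1+\Lambda U_2$. By Proposition \ref{Corr}, $E_n$ has, uniformly on $(0,A]$, the expansion
\[
E(n)=1+\sum_{g\ge1}n^{-2g}\Lambda\omega_{g,2}.
\]

Next take $\psi(t)=\varepsilon/(x(z)-t)$ with $z>1$, and differentiate \eqref{TodaW} at $\varepsilon=0$. The left side gives $\Delta W_1(x)$. Since $W_1dx-U_1$ is linear in $n$, we obtain the exact identity
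\[
E_n\,\Delta U_1(z)=\Lambda U_3(\cdot,\cdot,z).
\]
Expanding both sides by Proposition \ref{Corr} gives an identity of formal series,
\[
E(n)\,\Delta\sum_{g\ge1}n^{1-2g}\omega_{g,1}(z)=\sum_{g\ge1}n^{-1-2g}\Lambda\omega_{g,3}(\cdot,\cdot,z).
\]
Its coefficients are rational in $z$, so it holds for all $z$, and we may apply $L$. By the dilaton equation,
\[
E\,\Delta H'=\sum_{g\ge1}(-2g)\,n^{-1-2g}\Lambda\omega_{g,2}=E'.
\]
So the power series $\ln E$ and $\Delta H$ have the same derivative. Neither has a constant term, hence $E=\exp(\Delta H)$. The uniform expansion extends to $a=0$ by continuity.
\end{proof}

\subsection{Normalization and limit $a\to0$}

Since $h_n'(0)=0$, equation \eqref{ODE} integrates to
\begin{equation}\label{Integrated}
h_n(a)=h_n(0)+\int_0^a\frac{ds}{1+s^2}\int_0^s n^2\big(E_n(s')-1\big)\,ds'.
\end{equation}
By Proposition \ref{Key} the inner integrand tends to $\frac14$ uniformly. The double integral therefore tends to $\frac18\ln(1+a^2)=-\frac14\ln\cos\frac\theta2$.

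At $a=0$, map $[-1,1]$ onto $[0,1]$ in \eqref{Line} and apply Andr\'eief's identity. This produces the Hilbert determinant $\det\big(\frac1{j+l-1}\big)_{1\le j,l\le n}=G(n+1)^4/G(2n+1)$, a case of Cauchy's determinant \cite{Kra}. Here $G(n+1)=\prod_{j=0}^{n-1}j!$ is the Barnes function. Thus
\begin{equation}\label{Zero}
e^{h_n(0)}=\frac{4^{n^2}}{(2\pi)^n}\,\frac{G(n+1)^4}{G(2n+1)},\qquad E_n(0)=\frac{4n^2}{4n^2-1}.
\end{equation}
Inserting the classical formula \cite[\S5.17]{DLMF}
\[
\ln G(n+1)=\Big(\frac{n^2}2-\frac1{12}\Big)\ln n-\frac{3n^2}4+\frac n2\ln(2\pi)+\zeta'(-1)+o(1),
\]
we find Widom's formula
\begin{equation}\label{Widom}
h_n(a)=-\frac14\ln n+c(a)+o(1),\qquad c(a)=-\frac14\ln\cos\frac\theta2+3\zeta'(-1)+\frac{\ln2}{12}.
\end{equation}

\subsection{Final result}

\begin{theorem}[Expansion for a single arc, \cite{Mar}]\label{Main}
Let $0<\beta-\alpha<2\pi$, $\theta=(\beta-\alpha)/2$ and $a=\tan(\theta/2)$. Let $Z_n(\theta)$ be the $n\times n$ Toeplitz determinant of the indicator function of $\{e^{i\varphi}:\alpha\le\varphi\le\beta\}$. For every $K\ge1$, as $n\to\infty$,
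\begin{align*}
\ln Z_n(\theta)={}&n^2\ln\sin\frac\theta2-\frac14\ln n-\frac14\ln\cos\frac\theta2+3\zeta'(-1)+\frac{\ln2}{12}\\
&-\sum_{g=2}^KF^{(g)}(a)\,n^{2-2g}+O(n^{-2K}),
\end{align*}
where the $F^{(g)}(a)$ are the Eynard--Orantin free energies of the curve \eqref{Curve}. For each $\theta_0<\pi$ the error is uniform in $0<\theta\le\theta_0$. For $K=3$ the second line is
\[
\frac{2a^2-1}{64\,n^2}+\frac{1+2a^2+10a^4}{256\,n^4}+O(n^{-6}).
\]
\end{theorem}

\begin{proof}
Take $A=\tan(\theta_0/2)$. Let $H_K$ be the series $H$ truncated at $g\le K$, and put $d_n=h_n-c(a)-H_K(n)$. Then $d_n\to0$ by \eqref{Widom}, and $\Delta d_n=O(n^{-2K-2})$ by Proposition \ref{Key}. Summing twice from infinity,
\[
d_n=\sum_{m>n}(m-n)\,\Delta d_m=O(n^{-2K}).
\]
This is the expansion. The values of $F^{(2)}$ and $F^{(3)}$ are computed from it in Appendix \ref{AppCoeff}.
\end{proof}

\section{Conclusion and outlooks}

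The only a priori estimates needed for the complete expansion are Lemmas \ref{Rank} and \ref{OnePoint}. The rest comes from identities that hold at finite $n$. We close with two comments on the scope of the argument.
\begin{itemize}
\item Suppose the symbol is the indicator function of $d$ equally spaced arcs of half-length $\theta/d$, and write $n=dp+m$ with $0\le m<d$. Fahs \cite{Fahs} observed that the determinant factors as $Z_{p+1}(\theta)^mZ_p(\theta)^{d-m}$. Marchal \cite{Mar2} deduced its complete expansion from the case of one arc, so the present proof also serves for that result.
\item We claim no uniformity as $\theta\to\pi$, where $\rho\to1$ and the contour in \eqref{ExactRec} is pinched. General unions of arcs are not treated either.
\end{itemize}

\appendix

\section{Standard properties of the topological recursion}\label{AppTR}

\begin{proof}[Proof of Lemma \ref{Standard}]
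1. Oddness in $z_0$ is inherited from $\kappa$. The Taylor coefficients at $z=\pm1$ of $\kappa(z_0,z)$, $B(z,z_i)$ and $B(1/z,z_i)$ are linear combinations of forms $dz_i/(z_i\mp1)^l$ with $l\ge2$ (with $i=0$ for $\kappa$). Near $\pm1$ the form $\eta$ is holomorphic, nonzero and smooth in $a\ge0$. The claim follows from \eqref{Rec} by induction. In particular the $\omega_{g,k}$ have no residues, so the choice of $\Phi$ does not matter.

2. For $\omega_{0,3}$, the integrand of \eqref{Rec} is regular at $\pm1$. For $\omega_{1,1}$ it equals
\[
-\frac{q(x(z))\,dz\,dz_0}{4b\,(z^2-1)(z_0-z)(z_0-1/z)},\qquad\text{so}\qquad
\omega_{1,1}(z)=\frac b8\Big(\frac{dz}{(z+1)^2}-\frac{dz}{(z-1)^2}\Big).
\]
Since $\Phi'(\pm1)=\pm1/b$, we get $L\omega_{1,1}=-\frac14$.

3. We use induction on $\chi=2g-2+k$. The case $\chi=0$ follows from $\omega_{0,3}=0$. For $\chi>0$, apply $L$ in the variable $z_k$ under the residue in \eqref{Rec}. Here $L$ is computed on small circles around $\pm1$ that enclose $z$ and $1/z$.

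Consider first the terms of $R_{g,k}$ in which $z_k$ is not an argument of a factor $B$. They are obtained from the terms of $R_{g,k-1}$ by adding $z_k$ to one factor in all possible ways. In each term of $R_{g,k-1}$, the numbers $2g'-2+k'$ of the factors $\omega_{g',k'}$ add up to $\chi-1$. By induction, $L$ maps the sum of these terms to $-(\chi-1)R_{g,k-1}$. They contribute $-(\chi-1)\,\omega_{g,k}$.

The two remaining terms are $B(z,z_k)\,\omega_{g,k}(1/z,\dots)$ and $\omega_{g,k}(z,\dots)\,B(1/z,z_k)$. Cauchy's formula gives $LB(z,\cdot)=\eta(z)$, so $L$ maps their sum to $-2\eta(z)\,\omega_{g,k}(z,\dots)$. They contribute $-\frac12\sum_\pm\Res_{z=\pm1}\kappa\,\omega_{g,k}$, which is $-\omega_{g,k}$ by \eqref{Half} and \eqref{Cauchy}. The total is $-\chi\,\omega_{g,k}$.
\end{proof}

\section{Computation of $F^{(2)}$ and $F^{(3)}$}\label{AppCoeff}

Write $\gamma_g=-F^{(g)}$ and $\exp(\Delta H)=\sum_{g\ge0}e_gn^{-2g}$. From
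\[
\Delta H=\frac1{4n^2}+\Big(\frac18+6\gamma_2\Big)\frac1{n^4}+\Big(\frac1{12}+10\gamma_2+20\gamma_3\Big)\frac1{n^6}+\cdots
\]
we get
\[
e_2=6\gamma_2+\frac5{32},\qquad e_3=20\gamma_3+\frac{23}2\gamma_2+\frac{15}{128}.
\]
By \eqref{Zero} and Proposition \ref{Key}, $e_g(0)=4^{-g}$. Hence $\gamma_2(0)=-\frac1{64}$ and $\gamma_3(0)=\frac1{256}$. Inserting the uniform expansions of $h_n$ and $E_n$ in \eqref{Integrated} and comparing coefficients gives
\[
\big((1+a^2)\gamma_g'\big)'=e_g,\qquad \gamma_g'(0)=0\qquad(g\ge2).
\]
These regular linear initial value problems determine first $\gamma_2$ and then $\gamma_3$. Their solutions are
\[
\gamma_2=\frac{2a^2-1}{64},\qquad \gamma_3=\frac{1+2a^2+10a^4}{256}.
\]
Indeed the initial conditions hold, and both sides of the equation equal $(1+3a^2)/16$ for $g=2$ and $(1+33a^2+50a^4)/64$ for $g=3$.

\end{document}
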